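# Every Monitoring Procedure Is Almost Dominated by a Stacked Backward CUSUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** No procedure for monitoring structural change is best at all break dates and break sizes, and many competing detectors are in use. We show that a single detector suffices, so that only the boundary remains to be chosen. For any level-$\alpha$ procedure in a Gaussian linear regression, there is a triangular boundary with which the stacked backward CUSUM of weighted recursive residuals has level $\alpha$ and the following property. Its probability of missing a break of size $(1+\varepsilon)\delta$ is at most a constant times the probability that the given procedure misses a break of size $\delta$, simultaneously for all break dates, all $\delta$ and all deadlines. The constant does not depend on the regressor values, the training sample size or the horizon, and it tends to one as $\alpha\to0$. As a consequence, the detection thresholds of any procedure, slightly inflated, form a valid boundary. For mean shifts, we also match detection delays at the same break size. The proofs rest on a dimension-free maximal inequality for least squares projections onto time windows.

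## 1 Introduction

The CUSUM test of Brown et al. (1975) and its monitoring version by Chu et al. (1996) have been followed by a long list of alternatives, among them Horváth et al. (2004), Fremdt (2015), Gösmann et al. (2021), and Kutta and Dörnemann (2025). Each combines a detector with a boundary. Otto and Breitung (2023) proposed to cumulate the recursive residuals backwards from every monitoring date and to compare the resulting triangular array with a triangular boundary. They found large gains over the forward CUSUM. They also noted that the boundary distributes the size of the test over time, and that there is no agreement on how this should be done (see also Anatolyev and Kosenok, 2018).

This leaves open whether some other detector could do substantially better. A pointwise power envelope cannot settle the question, because over a long horizon sensitivity at one date must be paid for at other dates. We therefore ask whether every trade-off that can be achieved at all can also be achieved by the stacked backward CUSUM. We prove that it can, up to a factor $1+\varepsilon$ in the break size, provided that the residuals are suitably weighted. The result holds in finite samples, for every design matrix, and for finite and infinite horizons.

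Earlier optimality results concern particular criteria. Lorden (1971) and Moustakides (1986) studied the worst-case delay under a constraint on the average run length. Under a constraint on the false alarm probability, delay bounds with matching or nearly matching lower bounds were obtained by Yu et al. (2023), Bastian and Kutta (2025), and Saha and Ramdas (2026). For retrospective tests, Davies (1977) and Andrews (1993) showed that supremum tests are weakly optimal as $\alpha\to0$ when the break fraction ranges over a fixed compact set. Weighted average power, however, is maximized by averages and not by suprema (Andrews and Ploberger, 1994). Dümbgen and Spokoiny (2001) attained sharp minimax thresholds with scale-dependent critical values, and Walther and Perry (2022) examined the trade-off between scales. Closest in spirit are Levitan and Merhav (2002) and Mei (2006), who constructed procedures that attain prescribed parameter-dependent error exponents in fixed parametric families.

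Exact complete classes are also known, such as the tests with convex acceptance regions (Birnbaum, 1955) and the threshold rules of e-processes (see Ramdas, 2026). Their members involve general functions of the whole sample, whereas ours inspect one $k$-dimensional partial sum at a time. To our knowledge, no fixed detector has been shown before to match every competitor, uniformly in the horizon and the design.

The idea of the proof is sufficiency. If the break date and the deadline were known, one backward sum would be a sufficient statistic for the recursive residuals. Any test could then be replaced by its conditional expectation given that sum. We make a smoothed version of this replacement for all windows at once and raise an alarm as soon as one of the conditional expectations is large. Power is preserved by construction. The difficulty is to control the size, since the number of windows is unbounded. This is done by a new maximal inequality (Lemma 3).

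Section 2 defines the detector, and Section 3 contains the main theorem. Section 4 treats detection thresholds and delays, Section 5 covers dynamic regressions, and Section 6 concludes. All proofs are in the Appendix.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_{HS}$ for the operator and Hilbert–Schmidt norms. Negative powers of singular matrices are taken on their range.

## 2 The stacked backward CUSUM with a general boundary

Consider the regression
$$y_t=x_t'\beta_t+u_t,\qquad x_t\in\mathbb R^k,$$
with training period $t\le T$ and monitoring horizon $M\le\infty$. Under the null hypothesis, $\beta_t=\beta$ for all $t$. Under $P_{\beta,s,\delta}$, where $s\ge T$, we have $\beta_t=\beta+\delta1_{\{t>s\}}$. Put $V_t=\sum_{j\le t}x_jx_j'$.

**Assumption 1.** (a) The regressors are nonrandom and $V_T$ is nonsingular. (b) The errors are independent $N(0,\sigma^2)$ with $\sigma$ known.

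Trends, dummies and explosive regressors are allowed. Regressors that are independent of the errors are covered by conditioning. Our size guarantees only need the following weaker form of (b), which includes conditionally sub-Gaussian martingale differences.

**Assumption 2.** $E\exp(\sum_t v_tu_t)\le\exp(\sigma^2\sum_t v_t^2/2)$ for all finitely supported real sequences $(v_t)$.

A *procedure* is a possibly randomized stopping time $N$ of the observations, with values in $\{T+1,\dots,M\}\cup\{\infty\}$. It may depend on $\sigma$ and on the whole design. It has *level* $\alpha$ if, under Assumption 1 and the null hypothesis, $P(N<\infty)\le\alpha$ for every $\beta$. Its *miss probability* is
$$m_N(s,t,\delta)=\sup_\beta P_{\beta,s,\delta}(N>t).$$
For procedures based on regression residuals, the probability does not depend on $\beta$.

Let $\widehat\beta_t$ be the least squares estimator from the first $t$ observations. For $t>T$, define the recursive residuals and their weights by
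$$w_t=\frac{y_t-x_t'\widehat\beta_{t-1}}{(1+x_t'V_{t-1}^{-1}x_t)^{1/2}},\qquad z_t=\frac{V_{t-1}^{-1}x_t}{(1+x_t'V_{t-1}^{-1}x_t)^{1/2}}.$$
The $w_t$ are orthonormal linear forms in the observations (Brown et al., 1975). The updating formulas give $\widehat\beta_t-\widehat\beta_{t-1}=z_tw_t$ and $V_{t-1}^{-1}-V_t^{-1}=z_tz_t'$. Under $P_{\beta,s,\delta}$ and for $t>s$, we have $E\widehat\beta_{t-1}=\beta+\delta-V_{t-1}^{-1}V_s\delta$, and hence
$$Ew_t=z_t'V_s\delta\,1_{\{t>s\}}.\tag{1}$$

A *window* is an integer interval $(s,t]$ with $T\le s<t\le M$ and $t<\infty$. Our detector is the triangular array
$$Z_{s,t}=\frac1\sigma D_{s,t}^{-1/2}\sum_{j=s+1}^tz_jw_j,\qquad D_{s,t}=\sum_{j=s+1}^tz_jz_j'=V_s^{-1}-V_t^{-1}.$$
Its mean under $P_{\beta,s,\delta}$ is $\mu_{s,t}(\delta)=\sigma^{-1}D_{s,t}^{1/2}V_s\delta$. Otto and Breitung (2023) cumulate $x_jw_j$. If $V_j\approx jC$, then $z_j\approx C^{-1}x_j/j$, so apart from normalization the two detectors differ by the weight $1/j$. By (1), the weights $z_j$ follow the decay of the signal and make the backward sum sufficient.

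A *triangular boundary* is an array $g=(g_{s,t})$ of convex, positively homogeneous functions $g_{s,t}:\mathbb R^k\to[0,\infty)$. The associated *stacked backward CUSUM* is
$$N_g=\min\Big\{t>T:\ \max_{T\le s<t}g_{s,t}(Z_{s,t})>1\Big\}.$$
For $k=1$, this amounts to an upper and a lower critical value for each window. The *scalar boundary* $(b_{s,t})$ corresponds to $g_{s,t}(z)=|z|/b_{s,t}$.

## 3 Domination of arbitrary procedures

**Theorem 1.** *Let $\alpha,\alpha^*\in(0,1)$ and $\varepsilon\in(0,1]$. There is a constant $c=c(k,\alpha,\alpha^*,\varepsilon)<\infty$ with the following property. Under Assumption 1, for every procedure $N$ of level $\alpha$, there is a triangular boundary $g$ with $g_{s,t}(z)\le|z|/\sqrt{2\log(1/\alpha^*)}$ such that:*

*(a) $N_g$ has false alarm probability at most $\alpha^*$, also when Assumption 1(b) is replaced by Assumption 2;*

*(b) for all windows $(s,t]$ and all $\beta,\delta\in\mathbb R^k$,*
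$$P_{\beta,s,(1+\varepsilon)\delta}(N_g>t)\le P_{\beta,s,(1+\varepsilon)\delta}\big(g_{s,t}(Z_{s,t})\le1\big)\le c\,m_N(s,t,\delta).$$

*Moreover, there is an absolute constant $C_1$ such that one may take $c=1+\varepsilon$ whenever $\alpha^*=\alpha$ and $\varepsilon\log(1/\alpha)\ge C_1k\log(2/\varepsilon)$.*

The constant does not depend on $T$, $M$, the design or $N$, and one boundary serves for all $(s,t,\delta)$. The theorem can be read in two ways.

First, fix $\alpha^*=\alpha$, say at 5%. Along any sequence of sample sizes, designs, breaks and deadlines for which the miss probability of $N$ tends to zero, that of $N_g$ at $(1+\varepsilon)\delta$ tends to zero at least as fast.

Second, let $\alpha\to0$ with $k$ fixed. Then, at the same level,
$$m_{N_g}(s,t,(1+\varepsilon)\delta)\le(1+\varepsilon)\,m_N(s,t,\delta)\quad\text{with}\quad\varepsilon=O\Big(\frac{\log\log(1/\alpha)}{\log(1/\alpha)}\Big).$$
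Thus the entire post-break survival function of the alarm time is almost dominated. This applies in particular to the Bayes procedure for any prior and any delay cost.

A boundary can also be read off from the power function of the competitor. For $\eta>0$ and windows with $D_{s,t}\neq0$, define the *detection thresholds* of $N$ by
$$\overline a_{s,t}=\inf\{a\ge0:\ m_N(s,t,\delta)\le\eta\text{ whenever }|\mu_{s,t}(\delta)|\ge a\},$$
$$\underline a_{s,t}=\inf\{|\mu_{s,t}(\delta)|:\ m_N(s,t,\delta)\le\eta\},$$
where $\inf\emptyset=\infty$. They refer to the least and the most favorable break direction. Windows with $D_{s,t}=0$ carry no information and are ignored in Theorems 2 and 3.

**Theorem 2.** *Let Assumption 1 hold, and let $\alpha,\alpha^*,\varepsilon$ be as in Theorem 1. There is $\eta=\eta(k,\alpha,\alpha^*,\varepsilon)>0$ such that, for every procedure $N$ of level $\alpha$, the stacked backward CUSUM with scalar boundary $(1+\varepsilon)\overline a_{s,t}$ has false alarm probability at most $\alpha^*$. If a break at $s$ satisfies $|\mu_{s,t}(\delta)|\ge(1+2\varepsilon)\overline a_{s,t}$, this rule stops by time $t$ with probability at least $1-\alpha^*$. Both guarantees remain valid under Assumption 2.*

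The thresholds of any valid procedure therefore already contain the required correction for multiplicity.

*Remark 1.* A retrospective test is a procedure with values in $\{M,\infty\}$, where $T$ may be as small as $k$. Discarding the windows with $t<M$ cannot increase the size and leaves (b) intact for $t=M$. Hence every retrospective test is almost dominated by a plain backward CUSUM test.

*Remark 2.* Suppose that $\sigma$ is replaced by an estimator that lies in $[\sigma,\kappa\sigma]$ with probability at least $1-p$. Then the size of $N_g$ is at most $\alpha^*+p$. Its miss probability at $\kappa(1+\varepsilon)\delta$ is at most $\kappa^kc\,m_N(s,t,\delta)+p$. This follows from (b), because in dimension at most $k$ the density of $N(\mu,\kappa^{-2}\mathrm{Id})$ is at most $\kappa^k$ times that of $N(\mu,\mathrm{Id})$.

*Remark 3.* Theorem 1 is not a general property of maximum statistics. For an unrestricted mean in $\mathbb R^n$, the $\chi^2$ test has detection threshold of order $n^{1/4}$ in every direction, whereas the maximum over all directions needs a critical value of order $n^{1/2}$. Lemma 1 shows that time windows never form such a rich family, whatever the design.

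## 4 Detection thresholds and delays

Theorem 1 turns questions about all procedures into questions about boundaries. Call a finite collection of windows *separated* if, for any two of them, all canonical correlations between their detectors are at most $1/2$. For an array $a=(a_{s,t})$ with values in $(0,\infty]$, put
$$\Sigma(a)=\sup_{\mathcal C\text{ separated}}\ \sum_{(s,t]\in\mathcal C}\exp(-a_{s,t}^2/2).$$

**Assumption 3.** There are a set $\mathcal T$ of inspection dates and $\kappa<\infty$ such that, for $s<t$ in $\mathcal T$, the matrix $D_{s,t}$ is zero or has condition number at most $\kappa$.

For $k=1$, this holds for every design with all dates included. For general $k$, it holds if the Gram matrix up to the first inspection date and those between successive inspection dates have bounded condition numbers. The reason is that $D_{s,t}=V_s^{-1}(V_t-V_s)V_t^{-1}$.

**Theorem 3.** *Let $\alpha,p\in(0,1)$ and $\varepsilon\in(0,1]$.*

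*(a) There is $\eta=\eta(k,\alpha,p,\varepsilon)>0$ such that, under Assumption 1, every procedure of level $\alpha$ satisfies $\Sigma((1+\varepsilon)\underline a)\le p$.*

*(b) Let Assumptions 1(a), 2 and 3 hold, and let $a_{s,t}=\infty$ unless $s,t\in\mathcal T$. Then the scalar boundary $(1+\varepsilon)a$ gives a false alarm probability of at most $C(k,\kappa,\varepsilon)\Sigma(a)$.*

Up to factors $1+\varepsilon$, a profile of thresholds is thus attainable exactly when the series is small. The size is a budget to be spread over the triangle of windows. Since disjoint windows are separated, no procedure keeps its thresholds bounded along infinitely many disjoint windows.

For mean shifts, the loss in break size can be exchanged for a loss in delay.

**Theorem 4.** *Let Assumption 1 hold with $x_t=1$ and $M=\infty$, and let $\alpha,\alpha^*,\varepsilon$ be as in Theorem 1. There is $\eta=\eta(\alpha,\alpha^*,\varepsilon)>0$ such that, for every $T$ and every procedure $N$ of level $\alpha$, some stacked backward CUSUM $N^*$ with a scalar boundary has level $\alpha^*$ and satisfies*
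$$m_N(s,s+d,\delta)\le\eta\quad\Longrightarrow\quad m_{N^*}\big(s,s+\lceil(1+\varepsilon)d\rceil,\delta\big)\le\alpha^*$$
*for all $s\ge T$, all $\delta$ and all $1\le d\le s$.*

## 5 Local power in dynamic regressions

Lagged dependent variables and errors without exponential moments can be handled under local alternatives. Fix an arbitrarily fine grid $1=r_0<\dots<r_H$. Put $t_i=\lfloor r_iT\rfloor$ and $r_{-1}=t_{-1}=0$. For $h=(h_0,\dots,h_H)$, let $P_{T,h}$ be the law under which $\beta_t=\beta_0+T^{-1/2}h_i$ for $t_{i-1}<t\le t_i$. Write $P_{T;b,i,\delta}$ for the single break $h_l=b+\delta1_{\{l>i\}}$.

**Assumption 4.** Under every $P_{T,h}$, we have $V_{t_i}/T\to r_iC$ and $\widehat\sigma_T\to\sigma$ in probability, where $C$ is positive definite. Moreover, $(T^{-1/2}\sum_{t\le t_i}x_tu_t)_i$ converges in distribution to $(\sigma C^{1/2}W(r_i))_i$, where $W$ is a $k$-dimensional standard Brownian motion.

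We call the model *Gaussian* if $u_t$ is $N(0,\sigma^2)$ given $x_t$ and the past, and the law of $x_t$ given the past does not involve the coefficients.

**Theorem 5.** *In a Gaussian model satisfying Assumption 4, let $N_T$ be procedures with horizon $t_H$ and $\limsup_TP_{T,0}(N_T<\infty)\le\alpha$. Put*
$$m(i,j,\delta)=\sup_b\limsup_{T\to\infty}P_{T;b,i,\delta}(N_T>t_j).$$
*There is a boundary $(g_{i,j})_{0\le i<j\le H}$ with the following property. In every model, Gaussian or not, that satisfies Assumption 4 with the same $C$ and $\sigma$, the stacked backward CUSUM $N_T^*$ based on the windows $(t_i,t_j]$ and on $\widehat\sigma_T$ has asymptotic size at most $\alpha^*$. For all $b$, $i<j$ and $\delta$, and with $c$ from Theorem 1,*
$$\limsup_{T\to\infty}P_{T;b,i,(1+\varepsilon)\delta}(N_T^*>t_j)\le c\,m(i,j,\delta).$$

## 6 Conclusion

For a single break in a Gaussian linear regression, no detector can improve to first order on the stacked backward CUSUM with a well-chosen boundary. What remains for the user is to decide which breaks matter most, and Theorem 3 describes the feasible choices.

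These results are structural. Our bound on $c$ is far too large for numerical use at conventional levels, so averaging detectors may still offer gains of lower order. We do not know whether Theorem 1 holds with $\varepsilon=0$ and a finite $c$. For dynamic regressions, we have proved only the local result on a finite grid.

## Appendix: Technical proofs

### A.1 Auxiliary lemmas

In this subsection $M<\infty$ and $n=M-T$, and the coordinates of $\mathbb R^n$ are indexed by $T+1,\dots,M$. For a window $I$, let $1_I$ be the coordinate projection, and let $P_I$ be the orthogonal projection onto
$$E_I=\{(z_j'v\,1_{\{j\in I\}})_j:\ v\in\mathbb R^k\}.$$
The vectors $z_j\in\mathbb R^k$ may be arbitrary. Let $\gamma=N(0,\mathrm{Id})$ and $\xi\sim\gamma$. Write $\mathbb E_\theta$ for expectation under $N(\theta,\mathrm{Id})$, and put $L_\theta(w)=\exp(\theta'w-|\theta|^2/2)$.

Let $\mathcal G$ be the set of nonnegative measures $\nu$ with $\int L_\theta\,d\nu\le1$ for all $\theta$. Its members have mass at most one. If $\nu\in\mathcal G$, $\operatorname{rank}B\le r$ and $2\|B\|^2<1$, Gaussian linearization as in Hsu et al. (2012) gives
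$$\int e^{|Bw|^2}d\nu=E\int e^{\sqrt2\,\xi'Bw}d\nu\le Ee^{|B'\xi|^2}\le(1-2\|B\|^2)^{-r/2}.\tag{2}$$

**Lemma 1.** *Let $F$ be a matrix with $n$ rows, $\|F\|\le1$ and $\|F\|_{HS}^2\le k$, and let $u\in(0,1]$. The windows can be partitioned into at most $(37k/u^2)^4$ classes such that $\|(P_J-P_{J'})F\|_{HS}\le u$ whenever $J$ and $J'$ are in the same class.*

*Proof.* Let $K\subset J$ be windows. Since $1_KE_J=E_K$, we have $\operatorname{rank}P_K\le\operatorname{rank}P_J$ and $P_J1_K=P_JP_K$. Consequently,
$$1_K(P_K-P_J)1_K=P_K-P_KP_JP_K\ \text{ is positive semidefinite},\tag{3}$$
$$\|P_KG-P_JG\|_{HS}^2=\|P_KG\|_{HS}^2-\|P_JG\|_{HS}^2\quad\text{if }G=1_KG.\tag{4}$$

Put $h=u^2/36$ and $\omega(t)=\|1_{(T,t]}F\|_{HS}^2\in[0,k]$. Group the windows $(s,t]$ by the values of $\lfloor\omega(s)/h\rfloor$ and $\lfloor\omega(t)/h\rfloor$. Fix a group, and let $s^*$ be its largest left endpoint and $\tau$ its smallest right endpoint. Put $G=1_{(s^*,\tau]}F$, with $G=0$ if $\tau\le s^*$. For $J=(s,t]$ in the group, the part of $J$ outside $(s^*,\tau]$ lies in $(s,s^*]\cup(\tau,t]$. Therefore
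$$\|P_JF-P_JG\|_{HS}\le\sqrt{2h}.\tag{5}$$

If $G=0$, the group is a class. Otherwise, define
$$q(J)=\|P_JG\|_{HS}^2,\qquad\ell(J)=\sum_{j\le\tau}(P_J)_{jj}.$$
Thus $\ell(J)$ is the total leverage to the left of $\tau$. Both quantities lie in $[0,k]$. Split the group by the values of $\lfloor q(J)/h\rfloor$ and $\lfloor\ell(J)/h\rfloor$. In total there are at most $(1+k/h)^4\le(37k/u^2)^4$ classes.

Let $J$ and $J'$ be in the same class. If they are nested, (4) gives $\|P_JG-P_{J'}G\|_{HS}^2\le h$. Otherwise we may write $J=(s,t]$ and $J'=(s',t']$ with $s<s'<\tau\le t<t'$. Put $K=(s',t]$. By (3) and the rank inequality,
$$\ell(K)=\operatorname{rank}P_K-\sum_{\tau<j\le t}(P_K)_{jj}\le\operatorname{rank}P_J-\sum_{\tau<j\le t}(P_J)_{jj}=\ell(J).$$
The matrix $\Delta=1_{(s',\tau]}(P_K-P_{J'})1_{(s',\tau]}$ is positive semidefinite by (3), and $\|G\|\le1$. Hence
$$q(K)-q(J')=\operatorname{tr}(G'\Delta G)\le\operatorname{tr}\Delta=\ell(K)-\ell(J')\le\ell(J)-\ell(J')\le h.$$
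It follows that $q(K)-q(J)\le2h$. Applying (4) twice gives $\|P_JG-P_{J'}G\|_{HS}\le(1+\sqrt2)\sqrt h$. Together with (5), this yields $\|(P_J-P_{J'})F\|_{HS}\le(1+3\sqrt2)\sqrt h\le u$. ∎

The next lemma is a chaining bound.

**Lemma 2.** *Let $\omega\in(0,1/4)$ and $A_0\ge1$. Let $\mathcal B$ be a finite set of $n\times n$ matrices of rank at most $k$ with $2\|B\|^2\le1-4\omega$. Suppose that, for each $u\in(0,1]$, it can be covered by at most $A_0u^{-32}$ subsets of diameter at most $u$ in operator norm. Then, for $\nu\in\mathcal G$,*
$$\int\max_{B\in\mathcal B}e^{|Bw|^2}d\nu\le A_0(16/\omega)^{32}(2\omega)^{-k/2}.$$

*Proof.* For $l\ge0$, put $u_l=4^{-l}\omega/16$ and $n_l=A_0u_l^{-32}$. Assign to each $B$ a matrix $B_l\in\mathcal B$ with $\|B-B_l\|\le u_l$, using at most $n_l$ different matrices. Then $B=\sum_{l\ge0}\Delta_l$, where $\Delta_0=B_0$ and $\Delta_l=B_l-B_{l-1}$. The weights $p_0=1-\omega$ and $p_l=\omega2^{-l}$ sum to one, so convexity gives
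$$e^{|Bw|^2}\le\sum_{l\ge0}p_l\,e^{|\Delta_lw/p_l|^2}.$$
It suffices to show that $\int\max_Be^{|\Delta_lw/p_l|^2}d\nu\le n_0(2\omega)^{-k/2}$ for each $l$.

For $l=0$, this follows from (2), because $2\|B_0/p_0\|^2\le1-2\omega$. For $l\ge1$, the matrix $2^l\Delta_l/p_l$ has norm at most $1/2$ and rank at most $2k$, and it takes at most $n_l^2$ values. By (2) and Jensen's inequality,
$$\int\max_Be^{|\Delta_lw/p_l|^2}d\nu\le(2^kn_l^2)^{4^{-l}}\le2^{k/4}n_0^{1/2}4^{16}\le n_0(2\omega)^{-k/2}.\qquad∎$$

For $\rho\in(0,1)$, define the smoothed conditional expectations
$$S_If(w)=Ef\big(\rho P_Iw+(\mathrm{Id}-\rho^2P_I)^{1/2}\xi\big).$$
For bounded $f$, the function $S_If$ is continuous and depends only on $P_Iw$. Moreover,
$$\mathbb E_\theta S_If=\mathbb E_{\rho\theta}f\qquad(\theta\in E_I).\tag{6}$$

The following maximal inequality is the main tool. Its proof starts with the Kolmogorov–Seliverstov–Plessner linearization (see Zygmund, 1959, Chapter XIII).

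**Lemma 3.** *There is an absolute constant $C_0\ge1$ such that, for all bounded measurable $f\ge0$ and all $\nu\in\mathcal G$,*
$$\int\max_I(S_If)^2\,d\nu\le\Gamma\int f^2\,d\gamma,\qquad\Gamma=C_0\Big(\frac2{1-\rho}\Big)^{k+32}.$$

*Proof.* Let $p_I(w,\cdot)$ be the density of $N(\rho P_Iw,\mathrm{Id}-\rho^2P_I)$ with respect to $\gamma$, and put
$$K_{I,J}(w,\tilde w)=\int p_I(w,y)\,p_J(\tilde w,y)\,d\gamma(y).$$
Let $f^*=\max_IS_If$, and let $I(w)$ be a measurable maximizer. By Fubini's theorem and the Cauchy–Schwarz inequality,
$$\Big(\int f^{*2}d\nu\Big)^2\le\int f^2d\gamma\iint f^*(w)f^*(\tilde w)K_{I(w),I(\tilde w)}(w,\tilde w)\,d\nu(w)\,d\nu(\tilde w).\tag{7}$$

To compute the kernel, let $Y,\xi_1,\xi_2$ be independent with law $\gamma$. Put
$$X_1=P_I\big(\rho Y+\sqrt{1-\rho^2}\,\xi_1\big),\qquad X_2=P_J\big(\rho Y+\sqrt{1-\rho^2}\,\xi_2\big).$$
The conditional law of $Y$ given $X_1=P_Iw$ has $\gamma$-density $p_I(w,\cdot)$, and similarly for $X_2$. Since $X_1$ and $X_2$ are independent given $Y$, the kernel $K_{I,J}$ is the density of $(X_1,X_2)$ with respect to the product of its marginals, evaluated at $(P_Iw,P_J\tilde w)$.

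Choose orthonormal bases $(e_i)$ of $E_I$ and $(\tilde e_i)$ of $E_J$ with $e_i'\tilde e_j=c_i1_{\{i=j\}}$ and $c_i\in[0,1]$. Put $r_i=\rho^2c_i$, $a_i=e_i'w$ and $b_i=\tilde e_i'\tilde w$. The bivariate normal density and the inequality $2a_ib_i\le a_i^2+b_i^2$ give
$$K_{I,J}=\prod_i\frac1{\sqrt{1-r_i^2}}\exp\Big(\frac{2r_ia_ib_i-r_i^2(a_i^2+b_i^2)}{2(1-r_i^2)}\Big)\le(1-\rho)^{-k/2}\exp\Big(\sum_i\frac{r_i(a_i^2+b_i^2)}{2(1+r_i)}\Big).$$
Define
$$\phi(\lambda)=\Big(\frac{\rho^2\sqrt\lambda}{1+\rho^2\sqrt\lambda}\Big)^{1/2},\qquad B_{J|I}=\phi(P_JP_IP_J).$$
As $P_JP_IP_J=\sum_ic_i^2\tilde e_i\tilde e_i'$, the last exponent equals $(|B_{I|J}w|^2+|B_{J|I}\tilde w|^2)/2$. Hence
$$f^*(w)f^*(\tilde w)K_{I,J}(w,\tilde w)\le\tfrac12(1-\rho)^{-k/2}\Big(f^*(w)^2e^{|B_{J|I}\tilde w|^2}+f^*(\tilde w)^2e^{|B_{I|J}w|^2}\Big).$$
Insert this into (7). In the first term integrate over $\tilde w$ first, and in the second over $w$ first. Since $f^*$ is bounded, we may cancel one factor $\int f^{*2}d\nu$ and obtain
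$$\int f^{*2}d\nu\le(1-\rho)^{-k/2}\Big(\max_I\int\max_Je^{|B_{J|I}w|^2}d\nu\Big)\int f^2d\gamma.\tag{8}$$

Now fix $I$. The function $\phi$ is a composition of operator monotone functions and vanishes at zero. For such functions, $\|\phi(X)-\phi(X')\|\le\phi(\|X-X'\|)$ for all positive semidefinite $X$ and $X'$ (Bhatia, 1997, Theorem X.1.1). Since $\phi(\lambda)\le\lambda^{1/4}$,
$$\|B_{J|I}-B_{J'|I}\|\le\big(2\|(P_J-P_{J'})P_I\|\big)^{1/4}.$$
By Lemma 1 with $F=P_I$, the set $\{B_{J|I}\}_J$ satisfies the covering condition of Lemma 2 with $A_0=(148k)^4$. Also, $2\|B_{J|I}\|^2\le2\rho^2/(1+\rho^2)\le\rho$, so we may take $\omega=(1-\rho)/4$. The factor multiplying $\int f^2d\gamma$ in (8) is therefore at most $(148k)^464^{32}2^{k/2}(1-\rho)^{-k-32}$, which is at most $\Gamma$ for a suitable $C_0$. ∎

The next lemma uses the duality between sub-Gaussian laws and mixtures of likelihood ratios. A general treatment of this duality is given by Larsson et al. (2025).

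**Lemma 4.** *Let $0<p<1/3$, and let $\mathcal R\subset\mathbb R^n$ be closed with $\nu(\mathcal R)\le p$ for all $\nu\in\mathcal G$. There is an open convex set $A$, disjoint from $\mathcal R$, that contains $\{w:|w|^2<2\log(1/(3p))\}$ and satisfies $\nu(A^c)\le3p$ for all $\nu\in\mathcal G$.*

*Proof.* Let $\psi_0$ be $p$ times the average of $L_\theta$ over the $2n$ signed coordinate vectors. Then $\psi_0\ge1$ outside some closed ball. Let $\mathcal R_0$ be the intersection of $\mathcal R$ with this ball. If $\mathcal R_0$ is empty, put $\psi=\psi_0$.

Otherwise, let $Q$ be a probability measure on $\mathcal R_0$, and put $v(Q)=\sup_\theta\int L_\theta\,dQ<\infty$. Then $Q/v(Q)\in\mathcal G$, so $v(Q)\ge1/p$. These measures $Q$ form a weakly compact convex set. For finitely supported probability measures $\Lambda$, the map $(Q,\Lambda)\mapsto\iint L_\theta\,dQ\,d\Lambda(\theta)$ is bilinear and continuous in $Q$. By the minimax theorem (Fan, 1953), some $\Lambda$ satisfies $\int L_\theta\,d\Lambda(\theta)\ge1/(2p)$ on $\mathcal R_0$. Put $\psi=\psi_0+2p\int L_\theta\,d\Lambda(\theta)$.

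In both cases, $\psi$ is convex and continuous, and $\psi\ge1$ on $\mathcal R$. Also, $\psi(w)\le3pe^{|w|^2/2}$, and $\int\psi\,d\nu\le3p$ for $\nu\in\mathcal G$. Take $A=\{\psi<1\}$. ∎

**Lemma 5.** *Let $\alpha,\alpha^*,\varepsilon$ be as in Theorem 1. There is a constant $c$, as described there, with the following property. For every measurable $f:\mathbb R^n\to[0,1]$ with $\mathbb E_0f\ge1-\alpha$, there is an open convex set $A\supset\{w:|w|^2<2\log(1/\alpha^*)\}$ such that $\nu(A^c)\le\alpha^*$ for all $\nu\in\mathcal G$, and*
$$\mathbb E_{(1+\varepsilon)\theta}1_{\{P_Iw\in P_IA\}}\le c\,\mathbb E_\theta f\qquad\text{for all windows }I\text{ and all }\theta\in E_I.$$

*Proof.* Let $\rho=(1+\varepsilon)^{-1/2}$ and $Of(w)=Ef(\rho w+\sqrt{1-\rho^2}\,\xi)$, so that $\mathbb E_\theta Of=\mathbb E_{\rho\theta}f$. We use two classical inequalities for $F\ge0$, where $\|F\|_q=(\int F^qd\gamma)^{1/q}$. Nelson (1973) gives $\|OF\|_2\le\|F\|_{1+\rho^2}$. Borell (1982) gives $\|OF\|_q\ge\|F\|_p$ for $q<p<1$ with $1-p\ge\rho^2(1-q)$.

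For $\lambda\in(0,1)$, put $\varphi=1_{\{Of<\lambda\}}$. Apply Borell's inequality to $f$ with $p=1-\rho$ and $q=1-1/\rho$, noting that $f^p\ge f$. Apply Nelson's inequality to $1-f$. Markov's inequality then gives
$$\mathbb E_0\varphi\le\alpha':=\min\big\{\lambda^{(1-\rho)/\rho}(1-\alpha)^{-1/\rho},\ (1-\lambda)^{-2}\alpha^{2/(1+\rho^2)}\big\}.$$

Suppose that $\lambda$ and $\zeta\in(0,1)$ satisfy
$$\Gamma\alpha'/\zeta^2\le\alpha^*/3.\tag{9}$$
By Lemma 3, the closed set $\mathcal R=\{\max_IS_I\varphi\ge\zeta\}$ satisfies the hypothesis of Lemma 4 with bound $\alpha^*/3$. Let $A$ be the resulting convex set. If $P_Iw\in P_IA$, then $S_I\varphi(w)<\zeta$, because $S_I\varphi$ depends only on $P_Iw$. By (6) and $1-\varphi\le Of/\lambda$, we get for $\theta\in E_I$
$$\mathbb E_{\theta/\rho^2}1_{\{S_I\varphi<\zeta\}}\le\frac{\mathbb E_{\theta/\rho^2}S_I(1-\varphi)}{1-\zeta}=\frac{\mathbb E_{\theta/\rho}(1-\varphi)}{1-\zeta}\le\frac{\mathbb E_\theta f}{\lambda(1-\zeta)}.$$
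The claim thus holds with $c=1/(\lambda(1-\zeta))$. By the first bound in $\alpha'$, condition (9) is met by $\zeta=1/2$ and a sufficiently small $\lambda=\lambda(k,\alpha,\alpha^*,\varepsilon)$.

For the last statement of Theorem 1, let $\alpha^*=\alpha$ and $\zeta=1-\lambda=\varepsilon/4$. Then $c\le1+\varepsilon$. We have $1-\rho\ge\varepsilon/4$ and $2/(1+\rho^2)\ge1+\varepsilon/3$. By the second bound in $\alpha'$, condition (9) holds if $3C_0(8/\varepsilon)^{k+36}\alpha^{\varepsilon/3}\le1$. This follows from $\varepsilon\log(1/\alpha)\ge C_1k\log(2/\varepsilon)$ for a large absolute constant $C_1$. ∎

### A.2 Main proofs

We rescale so that $\sigma=1$. For $I=(s,t]$, we write $Z_I$, $D_I$, and so on. Let $U_I$ be the $n\times k$ matrix with rows $z_j'D_I^{-1/2}1_{\{j\in I\}}$. Then $Z_I=U_I'w$ and $U_IU_I'=P_I$, and $U_I$ maps the range of $D_I$ isometrically onto $E_I$. The largest canonical correlation between $Z_I$ and $Z_J$ is $\|P_IP_J\|$.

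**Proof of Theorem 1.** First let $M<\infty$. Write the vector of recursive residuals as $w=Ry$, where $RR'=\mathrm{Id}$. For $\theta\in\mathbb R^n$, consider $y\sim N(R'\theta,\mathrm{Id})$. Then $w\sim N(\theta,\mathrm{Id})$. The vector $(\mathrm{Id}-R'R)y$ is independent of $w$, and its law does not depend on $\theta$. Hence $f(w)=P(N>M\mid w)$ does not depend on $\theta$. The case $\theta=0$ is the null hypothesis with $\beta=0$, so $\mathbb E_0f\ge1-\alpha$.

Given $I=(s,t]$ and $\delta$, define $\theta\in E_I$ by $\theta_j=z_j'V_s\delta\,1_{\{j\in I\}}$. The first $T$ entries of each row of $R$ form a linear combination of the regressor columns. Therefore $(R'\theta)_j=x_j'\beta$ for $j\le T$ and some $\beta$. By (1), the vectors $R'\theta$ and $(x_j'(\beta+\delta1_{\{j>s\}}))_j$ have the same recursive residuals at times $T+1,\dots,t$. Each observation is determined by its recursive residual and the earlier observations, so these two vectors agree up to time $t$. Since $\{N>t\}$ depends only on the first $t$ observations,
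$$\mathbb E_\theta f\le P_{\beta,s,\delta}(N>t)\le m_N(s,t,\delta).\tag{10}$$

Let $A$ be the set from Lemma 5, and define
$$g_I(z)=\inf\{\lambda>0:\ U_Iz\in\lambda P_IA\}.$$
The set $P_IA$ is convex and open in $E_I$, and it contains the open ball of radius $\sqrt{2\log(1/\alpha^*)}$ in $E_I$. Thus $g$ is a triangular boundary with the stated bound, and $g_I(Z_I)<1$ if and only if $P_Iw\in P_IA$.

In particular, no alarm occurs if $w\in A$. Under the null hypothesis and Assumption 2, the law of $w$ belongs to $\mathcal G$. This proves (a).

Under Assumption 1, the event $g_I(Z_I)=1$ has probability zero. Indeed, $Z_I$ is a nondegenerate Gaussian vector on the range of $D_I$, and the level set meets each ray at most once. Under $P_{\beta,s,(1+\varepsilon)\delta}$, we have $P_Iw\sim N((1+\varepsilon)\theta,P_I)$. Hence (b) follows from Lemma 5 and (10).

Now let $M=\infty$. Apply the above to the truncation of $N$ at each finite horizon $M'$, and call the resulting boundaries $g^{M'}$. These functions are sublinear with a common bound, so they are uniformly Lipschitz. Along a diagonal subsequence, $g_I^{M'}$ converges pointwise for every $I$, and the limit $g$ is a boundary with the same bound. If $g_I(Z_I)>1$ or $g_I(Z_I)<1$, the same inequality eventually holds for $g_I^{M'}$. Fatou's lemma gives (a) and (b), where for (b) we use again that $g_I(Z_I)=1$ has probability zero. ∎

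**Proof of Theorem 2.** Let $q\in(0,\alpha^*]$ be so small that $b_0=\sqrt{2\log(1/q)}$ satisfies $P(\chi_k^2\le\varepsilon^2b_0^2/16)\ge1/2$. Apply Theorem 1 with $(q,\varepsilon/2)$ in place of $(\alpha^*,\varepsilon)$, and put $\eta=1/(3c)$. We claim that
$$m_N(s,t,\delta)\le\eta\quad\Longrightarrow\quad g_I\big((1+\varepsilon)\mu_I(\delta)\big)>1.\tag{11}$$
Otherwise, $g_I((1+\varepsilon/2)\mu_I(\delta))\le1-\varepsilon/4$. Since $g_I$ has Lipschitz constant $1/b_0$, the event $g_I(Z_I)\le1$ would have probability at least $1/2$ under the break $(1+\varepsilon/2)\delta$. Theorem 1(b) bounds this probability by $1/3$, which proves (11).

If $|Z_I|>(1+\varepsilon)\overline a_I$, then $Z_I=(1+\varepsilon)\mu_I(\delta)$ for some $\delta$ with $|\mu_I(\delta)|>\overline a_I$. By (11), $g_I(Z_I)>1$. The scalar rule therefore stops no earlier than $N_g$, and its size is at most $q$.

From (11) and $g_I(z)\le|z|/b_0$, we also get $\overline a_I\ge b_0/2$. If $|\mu_I(\delta)|\ge(1+2\varepsilon)\overline a_I$, a miss thus requires $|Z_I-\mu_I(\delta)|\ge\varepsilon b_0/2$. By (2) with $B=P_I/2$,
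$$P(|Z_I-EZ_I|\ge r)\le2^{k/2}e^{-r^2/4}.\tag{12}$$
The miss probability is therefore at most $\alpha^*$ if $q$ is small enough. ∎

**Proof of Theorem 3.** (a) Separated collections are finite, so we may assume $M<\infty$. Take $q$, $b_0$ and $\eta$ as in the proof of (11), with $q$ to be chosen, and let $A$ be the convex set that defines $g$.

Let $\mathcal C$ be a separated collection of windows with finite thresholds $\underline a_I$. For each $I\in\mathcal C$, choose a break $\delta_I$ whose miss probability in that window is at most $\eta$. Put
$$v_I=(1+\varepsilon)U_I\mu_I(\delta_I),\qquad b_I=|v_I|,\qquad p_I=e^{-(1+\varepsilon)b_I^2/2}.$$
By (11), $v_I\notin A$. Hence $b_I\ge b_0$ and $p_I\le q$.

Suppose first that $\sum_Ip_I\le1$. Write any $\theta\in\mathbb R^n$ as $|\theta|e$ with $|e|=1$, and put $c_I=|P_Ie|$. Then
$$L_\theta(v_I)\le\exp\big(|\theta|c_Ib_I-|\theta|^2/2\big)\le\exp(c_I^2b_I^2/2).$$
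The windows with $c_Ib_I\le1$ contribute at most $2$ to $\sum_Ip_IL_\theta(v_I)$. Any other window has $1/(j+1)<c_I\le1/j$ for some $j\ge1$. It then has $b_I>j$ and contributes at most $e^{-\varepsilon j^2/2}$.

Apply Lemma 1 with $F=e$ and $u=1/(2j+2)$. If two windows with the same $j$ were in the same class, we would have $|P_Ie-P_Je|\le|P_Ie|/2$. This implies $\|P_IP_J\|\ge\sqrt3/2$, contrary to separation. Thus
$$\sum_Ip_IL_\theta(v_I)\le C_2:=2+\sum_{j\ge1}\big(148k(j+1)^2\big)^4e^{-\varepsilon j^2/2}.$$
The measure with masses $p_I/C_2$ at the points $v_I$ therefore belongs to $\mathcal G$. It is concentrated on $A^c$, so $\sum_Ip_I\le C_2q$.

Choose $q<\min(p,1/2)/C_2$. If we had $\sum_Ip_I>1$, some subcollection would have a sum in $(1/2,1]$, contradicting the bound just proved. Hence $\sum_Ip_I\le p$ in all cases. Taking the supremum over the $\delta_I$ and over $\mathcal C$ gives $\Sigma((1+\varepsilon)^{3/2}\underline a)\le p$. Since $\varepsilon$ is arbitrary, (a) follows.

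(b) By monotone convergence, we may assume $M<\infty$. Consider only windows with endpoints in $\mathcal T$ and $D_I\neq0$. Fix $I$, and let $\mathcal N(I)=\{J:\|P_IP_J\|\ge1/4\}$. For $J\in\mathcal N(I)$, the matrix
$$U_J'U_I=D_J^{-1/2}D_{I\cap J}D_I^{-1/2}$$
has condition number at most $\kappa^2$, so its singular values are at least $1/(4\kappa^2)$. Every unit vector of $E_J$ therefore equals $P_Jv$ for some $v\in E_I$ with $|v|\le4\kappa^2$. For $J,J'\in\mathcal N(I)$, it follows that
$$\|P_J-P_{J'}\|\le\|(\mathrm{Id}-P_{J'})P_J\|+\|(\mathrm{Id}-P_J)P_{J'}\|\le8\kappa^2\|(P_J-P_{J'})P_I\|.$$
By Lemma 1, we can apply Lemma 2 to the matrices $P_J/(\sqrt2(1+\varepsilon))$, $J\in\mathcal N(I)$. Under the null hypothesis, Markov's inequality gives
$$P\Big(\max_{J\in\mathcal N(I)}|Z_J|>(1+\varepsilon)a_I\Big)\le C(k,\kappa,\varepsilon)\,e^{-a_I^2/2}.\tag{13}$$

Now select a window $I$ with minimal $a_I$, delete all $J$ with $\|P_IP_J\|>1/2$, and repeat. The selected windows are separated. For every $J$, some selected $I$ satisfies $a_I\le a_J$ and $\|P_IP_J\|>1/2$. Summing (13) over the selected windows proves (b). ∎

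**Proof of Theorem 4.** Here $D_{s,t}=1/s-1/t$ and $\mu_{s,t}(\delta)^2=\delta^2s^2D_{s,t}$. For $J=(s,s+d]$ with $d\le s$, put $J^+=(s,s+\lceil(1+\varepsilon)d\rceil]$. The map $J\mapsto J^+$ is injective. Define $\varepsilon'>0$ by $(1+\varepsilon')^6=(1+\varepsilon)/(1+\varepsilon/2)$. Then
$$(1+\varepsilon')^6\le D_{J^+}/D_J\le2.\tag{14}$$
By Theorem 3(a), for any $p\in(0,1)$ we can choose $\eta$ so that $a=(1+\varepsilon')\underline a$ satisfies $\Sigma(a)\le p$. In particular, $a_J\ge\sqrt{2\log(1/p)}$. Let $N^*$ use the critical value $(1+\varepsilon')a_J$ in the window $J^+$, and $\infty$ in all other windows.

Run the selection from the preceding proof for the array $a$. Here $\|P_IP_J\|=D_{I\cap J}/\sqrt{D_ID_J}$. If this exceeds $1/2$, then (14) gives $\|P_IP_{J^+}\|>1/4$, so $J^+\in\mathcal N(I)$. By (13), the size of $N^*$ is at most $C(1,1,\varepsilon')p$.

If $m_N(s,s+d,\delta)\le\eta$, then $|\mu_J(\delta)|\ge\underline a_J$. By (14), $|\mu_{J^+}(\delta)|\ge(1+\varepsilon')^2a_J$. This exceeds the critical value by at least $\varepsilon'\sqrt{2\log(1/p)}$. By (12), both error probabilities are at most $\alpha^*$ if $p$ is small enough. ∎

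**Proof of Theorem 5.** Put $\xi_{i,T}=T^{-1/2}\sum_{t_{i-1}<t\le t_i}x_t(y_t-x_t'\beta_0)$. In the Gaussian model,
$$\log\frac{dP_{T,h}}{dP_{T,0}}=\sum_{i=0}^H\Big(h_i'\xi_{i,T}-\frac1{2T}h_i'(V_{t_i}-V_{t_{i-1}})h_i\Big).$$
By Assumption 4, the model is locally asymptotically normal. Its limit is the regression with independent blocks $Y_i\sim N(G_ih_i,\mathrm{Id})$, where $G_i=((r_i-r_{i-1})C)^{1/2}$. This regression satisfies Assumption 1, with block $0$ as the training sample. Since the $G_i$ are invertible, every mean vector corresponds to some $h$.

Along a subsequence, $((\xi_{i,T})_i,1_{\{N_T>t_H\}})$ converges in distribution under $P_{T,0}$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), there is a function $F(Y)$ with values in $[0,1]$ such that $P_{T,h}(N_T>t_H)\to E_hF(Y)$ along this subsequence for all $h$. In particular, $E_0F(Y)\ge1-\alpha$. The probability $P_{T,h}(N_T>t_j)$ depends only on $h_0,\dots,h_j$. Hence $E_hF(Y)\le m(i,j,\delta)$ whenever $h$ agrees, on the blocks $0,\dots,j$, with a single break $\delta$ after block $i$.

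The proof of Theorem 1 now applies to the limit regression, with $F(Y)$ in place of $1_{\{N>M\}}$. For windows consisting of whole blocks, it gives (10) with the bound $m(i,j,\delta)$. Let $g_{i,j}$ be the resulting boundary functions for these windows.

In any model satisfying Assumption 4, the vectors $\sqrt T(\widehat\beta_{t_i}-\beta_0)$ converge jointly under $P_{T,h}$ to the least squares estimators of the limit regression. Also, $TD_{t_i,t_j}\to(r_i^{-1}-r_j^{-1})C^{-1}$ in probability. Since
$$Z_{t_i,t_j}=\widehat\sigma_T^{-1}D_{t_i,t_j}^{-1/2}(\widehat\beta_{t_j}-\widehat\beta_{t_i}),$$
the detectors converge jointly to those of the limit regression. The $g_{i,j}$ are continuous, and their level sets $\{g_{i,j}=1\}$ have limiting probability zero. Both assertions follow from the continuous mapping theorem. ∎
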